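# A Short Proof of the Sampling Guarantees for Weisfeiler-Lehman Kernels

Claude

*Autonomous unpublished manuscript*

*Abstract*—Morris, Kersting, and Mutzel showed that, on bounded-degree graphs, sampling approximates the feature vector of the local $k$-dimensional Weisfeiler-Lehman kernel in constant time. The known proofs of the underlying error bound reduce it to a separately proved concentration inequality. We give a direct proof that treats all labels at once. It follows a single product of hyperbolic cosines as the samples are drawn, and the only probabilistic inequality it uses is Markov's. We obtain the theorem with its original constants. The same lemma yields the guarantee for their adaptive algorithm, without any theory of Rademacher averages, and a kernel approximation whose sample size is independent of the number of labels.

## I. INTRODUCTION

Many graph kernels compare two graphs through histograms of labels. In the kernel of Morris, Kersting, and Mutzel [1], the *local $k$-dimensional Weisfeiler-Lehman algorithm* ($k$-LWL) assigns a label to every set of $k$ vertices. Since there are $\binom{n}{k}$ such sets, they estimate the histogram from a random sample. Their main theorem [1, Theorem 1] states that, for bounded degree, this achieves any prescribed $\ell_1$-error in time independent of $n$. A second theorem [1, Theorem 3] bounds the $\ell_\infty$-error of an adaptive variant on arbitrary graphs.

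The first proof applies Hoeffding's inequality to each label and then combines the estimates by a union bound. The second rests on a Rademacher generalization bound and Massart's lemma.

Here we derive both theorems from one observation: *a new sample changes only one count, and $\Phi(x)=\prod_\sigma\cosh x_\sigma$ equals its own second derivative in each coordinate.* Consequently, the whole histogram can be controlled by a calculation as short as the one usually made for a single coin.

### A. Contributions

*a) A Direct Proof of the Main Theorem:* We prove [1, Theorem 1] for the same algorithm, sample size, and range of parameters. We use neither Hoeffding's nor McDiarmid's inequality, and no union bound over labels or sets of labels. We also prove the locality statement and the bound on the number of labels, which [1] only sketches or asserts.

*b) The Remaining Guarantees from the Same Lemma:* The adaptive theorem and the kernel approximation [1, Proposition 1] follow in a few lines each. The first proof accounts for the dependence of the sample size on the sample. The second removes the number of labels from the sample size.

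### B. Related Work

We know of three short routes to an $\ell_1$-bound for $m$ samples over $\Gamma$ labels. The first is that of [1], which also appears in [2, Eq. (2)]. The second applies Hoeffding's inequality [3] to every set of labels and takes a union bound. This gives the Bretagnolle-Huber-Carol bound $2^\Gamma e^{-m\varepsilon^2/2}$ [4], [5], which was used for graphlet kernels in [6]. The third estimates the expected error and applies McDiarmid's inequality [2]. Canonne [7] collects simple proofs of such bounds.

Each route consists of a concentration theorem and a reduction to it. Our argument is about as long as a proof of the concentration theorem alone, and the reduction disappears. This is the sense in which it is simpler. The saving is modest for the main theorem and larger for the adaptive one.

For the $\ell_\infty$-error, the bound $4e^{-m\varepsilon^2/2}$ follows from the Dvoretzky-Kiefer-Wolfowitz-Massart inequality, see [2], and finer bounds are given in [8], [9]. Manole and Ramdas [10] transfer fixed-size bounds to adaptive sample sizes by means of reverse submartingales. Thus, the two cases of Lemma 1 that we use are essentially known as inequalities. Our contribution is their common proof, which we have not seen elsewhere.

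The ingredients are classical. Bounding the second derivative of a logarithm is Hoeffding's device [3]. Spencer [11] used hyperbolic cosines as potentials, and Pinelis [12] used the hyperbolic cosine of a norm, see also [13]. The stopping argument goes back to Ville [14]. Finally, $\Phi(x)$ is the mean of $e^{\langle u,x\rangle}$ over all sign vectors $u$. It is therefore a mixture, in the sense of Robbins [15], of the exponentials behind the second route, which is the closest earlier proof.

### C. Outline

Section II recalls the $k$-LWL and its kernel. Section III contains the probabilistic argument. Section IV applies it to the two algorithms.

## II. PRELIMINARIES

Graphs are finite, simple, and have at least $k$ vertices. We write $V(G)_k$ for the set of *$k$-sets*, i.e., $k$-element subsets of $V(G)$, and $G[U]$ for the subgraph induced by $U$. Logarithms are natural, $\{\!\{\dots\}\!\}$ denotes a multiset, and $\mathbf e_\sigma$ is the unit vector of coordinate $\sigma$.

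For running times, a graph is given by adjacency lists, and word operations and uniform random integers have unit cost. A uniform $k$-set can then be drawn in time $\mathcal O(k^2)$. Feature vectors are stored as lists of their non-zero entries.

### A. The Local $k$-dimensional Weisfeiler-Lehman Algorithm

The *local neighbors* of a $k$-set $s$ are the members of

$$N^L(s)=\{(s\setminus\{v\})\cup\{r\}\mid v\in s,\ r\in V(G)\setminus s,\ r\text{ is adjacent to a vertex of }s\}.$$

The label $l^0_G(s)$ is the isomorphism type of $G[s]$, and for $h>0$,

$$l^h_G(s)=\Big(l^{h-1}_G(s),\ \{\!\{\,l^{h-1}_G(t)\mid t\in N^L(s)\,\}\!\}\Big).\tag{1}$$

An implementation abbreviates these expressions by one injective naming, shared by all runs. Let $\mathfrak N(s,h)\subseteq V(G)$ be the union of all $k$-sets reachable from $s$ by at most $h$ moves to a local neighbor.

### B. The Normalized Kernel

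Let $\Sigma_h$ be the image of $l^h_G$. The *normalized feature vector* $\widehat\phi^h(G)$ has as its entry $\sigma$ the fraction of $k$-sets labeled $\sigma$. The normalized kernel is $\widehat k^h(G,H)=\langle\widehat\phi^h(G),\widehat\phi^h(H)\rangle$, where absent labels have entry zero.

## III. A POTENTIAL FOR LABEL HISTOGRAMS

Let $l\colon D\to\Sigma$ be a map between non-empty finite sets, and let $p_\sigma$ be the fraction of $D$ with label $\sigma$. We draw $s_1,s_2,\dots$ independently and uniformly from $D$, stop after $M$ draws, and set

$$\widetilde p=\frac1M\sum_{i=1}^M\mathbf e_{l(s_i)}.$$

For the main theorem, $M$ is a constant. More generally, $M$ may be any bounded random number of draws such that the decision to stop after draw $i$ depends only on $s_1,\dots,s_i$.

**Lemma 1.** *Let $\varepsilon>0$ and $j\ge1$, and suppose that always $M\ge m>0$. Then, with probability at least $1-2^je^{-m\varepsilon^2/2}$,*

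$$\sum_{\sigma\in A}|\widetilde p_\sigma-p_\sigma|\le\varepsilon\quad\text{for all }A\subseteq\Sigma\text{ with }|A|\le j.\tag{2}$$

*Proof.* Let $\Phi(x)=\prod_{\sigma\in\Sigma}\cosh x_\sigma$. Fix $x$ in $\mathbb R^\Sigma$ and put $g(\lambda)=\sum_\sigma p_\sigma\Phi(x+\lambda\mathbf e_\sigma)$. Since $\cosh''=\cosh$, we have $g''=g$, so $(\log g)''=1-(g'/g)^2\le1$. Thus $\log g(\lambda)-\lambda^2/2$ is concave. On the other hand, $\log\Phi(x+\lambda p)$ is convex, because $\log\cosh$ is. At $\lambda=0$ both functions have value $\log\Phi(x)$ and slope $\sum_\sigma p_\sigma\tanh x_\sigma$. Their common tangent lies between them, and hence

$$\sum_\sigma p_\sigma\Phi(x+\varepsilon\mathbf e_\sigma)\le e^{\varepsilon^2/2}\,\Phi(x+\varepsilon p).\tag{3}$$

Now define

$$Z_i=\sum_{r=1}^{i}(\mathbf e_{l(s_r)}-p),\qquad P_i=e^{-i\varepsilon^2/2}\,\Phi(\varepsilon Z_i).$$

For $x=\varepsilon(Z_i-p)$, Inequality (3) says that $\mathbb E[P_{i+1}\mid s_1,\dots,s_i]\le P_i$. As $s_1,\dots,s_i$ determine whether we draw again, $\mathbb E[P_{\min(i,M)}]$ is non-increasing in $i$. So $\mathbb E[P_M]\le P_0=1$.

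Suppose that some $A$ violates (2). We use $\cosh y\ge e^{|y|}/2$ on $A$ and $\cosh y\ge1$ elsewhere. Since $Z_M=M(\widetilde p-p)$, this gives

$$P_M\ge e^{-M\varepsilon^2/2}\cdot2^{-j}e^{M\varepsilon^2}\ge2^{-j}e^{m\varepsilon^2/2}.$$

By Markov's inequality, this has probability at most $2^je^{-m\varepsilon^2/2}$. $\square$

Taking $j=|\Sigma|$ bounds the $\ell_1$-error, and taking $j=1$ bounds the $\ell_\infty$-error.

## IV. GUARANTEES FOR THE APPROXIMATION ALGORITHMS

We now apply Lemma 1 with $D=V(G)_k$ and $l=l^h_G$, so that $p=\widehat\phi^h(G)$.

### A. Sampling in Bounded-degree Graphs

The first algorithm of [1] labels each sampled $k$-set by inspecting only its surroundings.

---

**Algorithm 1** Fixed sample size [1]

**Require:** A graph $G$, parameters $k\ge2$ and $h\ge0$, and a sample size $m$.

1. Set $\widetilde\phi^h(G)=0$.
2. Draw $m$ independent uniform $k$-sets.
3. For each drawn $s$, compute $U=\mathfrak N(s,h)$ and $\sigma=l^h_{G[U]}(s)$, and add $1/m$ to $\widetilde\phi^h(G)_\sigma$.
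4. Return $\widetilde\phi^h(G)$.

---

The next lemma shows that line 3 finds the true label. It is the statement of [1, Lemma 1], extended to supersets so that the induction suggested there goes through directly.

**Lemma 2.** *If $\mathfrak N(s,h)\subseteq U\subseteq V(G)$, then $l^h_{G[U]}(s)=l^h_G(s)$.*

*Proof.* For $h=0$, both sides are the type of $G[s]$. For $h>0$, all local neighbors of $s$ lie inside $U$, so $N^L(s)$ is the same in $G$ and $G[U]$. Every $t$ in $N^L(s)\cup\{s\}$ satisfies $\mathfrak N(t,h-1)\subseteq\mathfrak N(s,h)\subseteq U$. By induction, the right-hand side of Equation (1) is the same in both graphs. $\square$

We can now prove the main theorem.

**Theorem 1** ([1, Theorem 1]). *Let $G$ have maximum degree at most $d$, let $\Gamma\ge|\Sigma_h|$, let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and let*

$$m\ge\left\lceil\frac{\log(2\Gamma/\delta)}{2(\varepsilon/\Gamma)^2}\right\rceil.\tag{4}$$

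*Then, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$\big\|\widehat\phi^h(G)-\widetilde\phi^h(G)\big\|_1\le\varepsilon.$$

*Moreover, $\Gamma$ can be chosen, and the time per sample bounded, in terms of $d$, $k$, and $h$ alone. Hence, for fixed $\varepsilon$ and $\delta$ and equality in (4), the running time is bounded in terms of $d$, $k$, and $h$, independently of $|V(G)|$.*

*Proof.* By Lemma 2, the output is the vector $\widetilde p$ of Section III. If there is only one label, it is exact. Otherwise $\Gamma\ge2$, and Inequality (4) gives

$$\frac{m\varepsilon^2}{2}\ge\frac{\Gamma^2}{4}\log\frac{2\Gamma}{\delta}\ge\frac\Gamma2\log4+\log\frac1\delta=\log\frac{2^\Gamma}{\delta}.$$

The error bound is now Lemma 1 with $M=m$ and $j=|\Sigma_h|$.

Every vertex of $\mathfrak N(s,i+1)$ lies in $\mathfrak N(s,i)$ or has a neighbor there. So $|\mathfrak N(s,h)|\le b$, where $b=k(d+1)^h$. For each sample, line 3 therefore reads at most $b$ adjacency lists and runs the $k$-LWL on at most $b$ vertices. By Lemma 2, the label of $s$ is determined by this small graph, with its vertices numbered so that those of $s$ come first. There are at most $b\,2^{\binom b2}\le2^{b^2}$ such numbered graphs. Thus $\Gamma=2^{b^2}$ is always a valid choice, and it also bounds the length of the output list. $\square$

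Some exponential estimate such as (3) is needed in any proof of the theorem. For $k=2$ and $h=0$, the label of a random pair of vertices in the 5-cycle is a fair coin. In this case, Theorem 1 says that the frequency of heads deviates from $1/2$ by more than $t$ with probability at most $4e^{-2mt^2}$. This is the Chernoff bound with its optimal constant in the exponent.

Next, let $\widetilde k^h(G,H)=\langle\widetilde\phi^h(G),\widetilde\phi^h(H)\rangle$. For this kernel, the case $j=1$ of Lemma 1 suffices.

**Proposition 1.** *Let $\mathbb G$ be a non-empty finite set of graphs, let $\lambda>0$ and $\delta\in(0,1)$, and run Algorithm 1 on each graph with $m\ge2\log(2|\mathbb G|/\delta)/\lambda^2$. Then, with probability at least $1-\delta$,*

$$\max_{G,H\in\mathbb G}\big|\widehat k^h(G,H)-\widetilde k^h(G,H)\big|\le2\lambda.$$

*Proof.* By Lemmas 1 and 2, each graph has $\ell_\infty$-error above $\lambda$ with probability at most $\delta/|\mathbb G|$. So with probability at least $1-\delta$, none does. Let $p,q$ be the normalized feature vectors of $G,H$, and let $\widetilde p,\widetilde q$ be their estimates. Since $p$ and $\widetilde q$ are probability vectors,

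$$|\langle\widetilde p,\widetilde q\rangle-\langle p,q\rangle|\le|\langle\widetilde p-p,\widetilde q\rangle|+|\langle p,\widetilde q-q\rangle|\le2\lambda.\qquad\square$$

This implies the error bound of [1, Proposition 1], which is $3\lambda$ for $m\ge\Gamma^2\log(2\Gamma|\mathbb G|/\delta)/(2\lambda^2)$. Indeed, that sample size is at least ours if $\Gamma\ge2$, and otherwise all estimates are exact.

### B. Adaptive Sampling in General Graphs

Let $\mathcal F$ be the finite family of indicator functions on $V(G)_k$ of the label classes of the $k$-LWL. Given samples $s_1,\dots,s_m$, let $\mathbf v_f=(f(s_1),\dots,f(s_m))$ and $\mathcal V=\{\mathbf v_f\mid f\in\mathcal F\}$. The second algorithm of [1] samples until

$$2\max_{f\in\mathcal F}\|\mathbf v_f\|_2\,\frac{\sqrt{2\log|\mathcal V|}}{m}+3\sqrt{\frac{\log(2/\delta)}{2m}}\le\varepsilon.\tag{5}$$

---

**Algorithm 2** Adaptive sample size [1]

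**Require:** A graph $G$, parameters $k\ge2$, $h\ge0$, $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and a schedule of positive batch sizes.

1. Draw the next batch of independent uniform $k$-sets and label them as in Algorithm 1.
2. If the samples drawn so far violate Inequality (5), go to line 1.
3. Return the vector $\widetilde\phi^h(G)$ of relative label frequencies among all samples.

---

**Theorem 2** ([1, Theorem 3]). *On every graph $G$, Algorithm 2 terminates, and with probability at least $1-\delta$,*

$$\big\|\widehat\phi^h(G)-\widetilde\phi^h(G)\big\|_\infty\le\varepsilon.$$

*Proof.* Since $\|\mathbf v_f\|_2\le\sqrt m$ and $|\mathcal V|\le|\mathcal F|$, the left-hand side of (5) is at most $C/\sqrt m$, where $C$ does not depend on the sample. So the total number $M$ of draws is bounded. The first term of (5) is non-negative, and hence

$$M\ge\frac{9\log(2/\delta)}{2\varepsilon^2}\ge\frac{2\log(2/\delta)}{\varepsilon^2}.$$

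By Lemma 2 the output is $\widetilde p$, and Lemma 1 with $j=1$ gives the claim. $\square$

## V. CONCLUSION AND FUTURE WORK

The three guarantees above all follow from Inequality (3), which compares a concave function with a convex one through their common tangent. We summarize the argument as follows:

> *One product of hyperbolic cosines controls the entire label histogram, in $\ell_1$ and in $\ell_\infty$, for fixed and for adaptive sample sizes.*

The proof of Theorem 2 also shows that the Rademacher term in (5) is not needed for correctness: a fixed sample of size $\lceil2\log(2/\delta)/\varepsilon^2\rceil$ already gives the same guarantee. To benefit from adaptivity, a stopping rule would have to exploit small label frequencies, as the bounds in [8] do. It would be interesting to know whether an equally short potential argument yields such a rule.
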